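\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bA}{\mathbf A}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Best-response complexity of split systems]{The best-response complexity of monotone systems of split variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{MSC(2020): Primary 47J20; Secondary 47J25, 90C60, 91A10.}

\begin{abstract}
We study solvable monotone systems of variational inequality problems in Hilbert spaces, and their split versions, by methods that see only the solutions of the one-block subproblems (best responses). Each block is strongly monotone in its own variable and Lipschitz in the other, and a gain $q$ measures the coupling. Contraction arguments cover $q<1$. For every $q>1$ we prove that the optimal deterministic number of best responses needed to reach accuracy $\varepsilon$ is $\varepsilon^{-\pi/(2\arcsin(1/q))}$, up to logarithmic factors, and that strong convergence can always be achieved. Set-valued blocks are allowed. For split systems, $q=1$ is a true barrier. The deterministic complexity is of order $\varepsilon^{-2}$ at $q=1$. For every $q>1$ it is at least exponential in the dimension at a fixed accuracy, even for randomized methods. We also find the exact deterministic exponent for unconstrained smooth monotone games with strongly convex costs.
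\end{abstract}

\maketitle

\section{Introduction}

All Hilbert spaces below are real. For $s=1,\dots,4$, we denote by $C_s$ a nonempty closed convex set in a Hilbert space $H_s$, and by $N_{C_s}$ its normal cone.

Given $F:H_1\times H_2\to H_1$ and $G:H_1\times H_2\to H_2$, the \emph{system of variational inequality problems} (SVIP) asks for $(x,y)\in C_1\times C_2$ with
\begin{equation}\label{svip}
\langle F(x,y),x'-x\rangle\ge0,\quad \langle G(x,y),y'-y\rangle\ge0\qquad\forall (x',y')\in C_1\times C_2 .
\end{equation}
Building on the split problem of Censor, Gibali and Reich \cite{CGR}, Kazmi \cite{K} introduced the \emph{system of split variational inequality problems} (SSpVIP). Here $A:H_1\to H_3$ and $B:H_2\to H_4$ are bounded linear operators. One seeks a solution of \eqref{svip} such that $(Ax,By)$ solves a second system of the same form, with data $f,g,C_3,C_4$.

As in \cite{K}, let $F(\cdot,y)$ and $G(x,\cdot)$ be Lipschitz and strongly monotone with moduli $\alpha_1,\alpha_2$. Let $F(x,\cdot)$ and $G(\cdot,y)$ be Lipschitz with constants $\epsilon_1,\epsilon_2>0$. We call
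\begin{equation}\label{gain}
q=\frac{\epsilon_1+\epsilon_2}{2\sqrt{\alpha_1\alpha_2}}
\end{equation}
the \emph{gain}. When the other variable is frozen, each inequality in \eqref{svip} has a unique solution, its \emph{best response}. The decomposition methods of Pang \cite{P} and Dafermos \cite{D} try to assemble a solution of the system from best responses. This is the only option when each block is a separate solver or agent whose problem cannot be inspected or changed.

The classical convergence theorems rest on weak coupling, and so does the projection method of \cite{K}. Its contraction estimate forces $\epsilon_1\epsilon_2<\alpha_1\alpha_2$, which means $q<1$ after $F$ is multiplied by $\epsilon_2/\epsilon_1$. In that range \eqref{svip} has only one solution, so the split constraint selects nothing.

Beyond weak coupling, best-response methods are known to converge under additional structure, for example in zero-sum games \cite{HS} and certain network games \cite{PO}, or under the linearization condition of \cite{CBR}. Strong monotonicity of $(F,G)$ does not make the usual dynamics safe: there are strongly monotone three-player games whose best-response flow has attracting periodic orbits \cite{BRD}. Methods for general monotone systems therefore evaluate the operators or add proximal terms to the subproblems \cite{SFPP,LRS}.

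We ask whether weak coupling is really needed when $(F,G)$ and $(f,g)$ are monotone. The answers for SVIP and SSpVIP are opposite. Put
\[
p(q)=\frac{\pi}{2\arcsin(1/q)},\qquad q\ge1 .
\]
Thus $p(1)=1$, $p(\sqrt2)=2$, $p(2)=3$, and $p(q)\sim\pi q/2$ as $q\to\infty$. Our main result, Theorem \ref{main}, gives the number of best responses that an optimal deterministic method needs to reach accuracy $\varepsilon$ on solvable problems of unrestricted dimension:
\[
\begin{array}{l|c|c|c}
 & q<1 & q=1 & q>1\\ \hline
\text{SVIP} & \log(1/\varepsilon) & \varepsilon^{-1} & \varepsilon^{-p(q)}\ \text{(up to logarithms)}\\
\text{SSpVIP} & \log(1/\varepsilon) & \varepsilon^{-2} & \infty
\end{array}
\]
The first column, the entry $\varepsilon^{-1}$ \cite{L,PR} and the upper bound $\varepsilon^{-2}$ (compare \cite{CS}) are standard. Our contribution is the last column and the lower bound $\varepsilon^{-2}$.

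The upper bounds allow set-valued blocks, the extension proposed at the end of \cite{K}. For SVIP we also obtain strong convergence at every gain, without uniqueness. Finally, for unconstrained monotone Lipschitz games whose costs have condition number $\chi$ in the player's own variable, we show that the exact exponent is $\pi/(4\arctan\chi^{-1/2})\sim\frac\pi4\sqrt\chi$. All our lower bounds concern methods that see only best responses. They do not apply to methods that evaluate $F$ and $G$.

The key to the upper bound is that best responses determine a resolvent of the whole system up to the relative error $\sqrt{1-q^{-2}}$. The correction of Solodov and Svaiter \cite{SS} is then unavailable, because it needs exact points of the graph; see \cite{V} for first-order methods under relative errors. We use instead an iteration with long memory, suggested by the stability sector of fractional differential equations \cite{M}. Its analysis is a tool here and applies the multiplier method of Zames and Falb \cite{ZF}; see \cite{ZBLG} for related methods in games. The lower bounds use conformal maps, as in the theory of semi-iterative methods \cite{ENV}, the resisting oracle of Nemirovsky \cite{N}, and the extension theorem of Wells and Le Gruyer \cite{W,LG}.

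\section{Iterative Algorithms}

We first write the problem as a fixed point problem. Standard facts about monotone operators can be found in \cite{BC}.

\begin{defn}\label{sys}
A \emph{monotone system with gain} $q>0$ on a Hilbert space $H$ is a map $\cF:H\times H\to2^H$ such that
\begin{enumerate}
\item[(i)] $\cF(\cdot,z)$ is maximal monotone for every $z$;
\item[(ii)] for all $w\in\cF(r,z)$ and $w'\in\cF(r',z')$,
\begin{equation}\label{H}
2\langle w-w',r-r'\rangle\ge\|r-r'\|^2-q^2\|z-z'\|^2;
\end{equation}
\item[(iii)] the operator $\cM(z)=\cF(z,z)$ is monotone.
\end{enumerate}
Its \emph{solutions} are the zeros of $\cM$.
\end{defn}

By (i) and (ii), $\cF(\cdot,z)$ has a unique zero $R(z)$, the best response to $z$. The map $R$ is $q$-Lipschitz, and its fixed points are the solutions. Moreover, $\cM$ is maximal monotone. Indeed, let $b\in H$ and $t>q^2/2$. By \eqref{H}, the map sending $z$ to the solution $r$ of $0\in\cF(r,z)+t(r-b)$ is a contraction. Hence $\cM+tI$ is onto, and Minty's theorem applies.

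\medskip
\noindent\emph{Special cases.}

\smallskip
\noindent\textbf{I.} Consider \eqref{svip} with $(F,G)$ monotone on $C_1\times C_2$. Give $H=H_1\times H_2$ the norm $(\omega_1\|x\|^2+\omega_2\|y\|^2)^{1/2}$, where
\[
\omega_1=\frac{2\alpha_1\epsilon_2}{\epsilon_1+\epsilon_2},\qquad \omega_2=\frac{2\alpha_2\epsilon_1}{\epsilon_1+\epsilon_2},
\]
and put
\[
\cF(r,z)=\big(\omega_1^{-1}F(r_1,z_2)+N_{C_1}(r_1)\big)\times\big(\omega_2^{-1}G(z_1,r_2)+N_{C_2}(r_2)\big).
\]
With $q$ from \eqref{gain} we have $(2\alpha_1-\omega_1)q^2\omega_2=\epsilon_1^2$. Therefore $2\alpha_1a^2-2\epsilon_1ab\ge\omega_1a^2-q^2\omega_2b^2$ for all real $a,b$. This and the symmetric inequality give \eqref{H}. If $\alpha_1=\alpha_2=1$ and $\epsilon_1=\epsilon_2=q$, the norm is the usual one.

\smallskip
\noindent\textbf{II.} The same computation covers set-valued $F,G$. It suffices that $F(\cdot,y)+N_{C_1}$ is maximal monotone and $\alpha_1$-strongly monotone, that $F(x,\cdot)$ is $\epsilon_1$-Lipschitz for the Hausdorff distance, that $G$ satisfies the analogous conditions, and that $(F,G)$ is monotone.

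\smallskip
\noindent\textbf{III.} Suppose a monotone system has $m$ blocks, where block $i$ is $1$-strongly monotone in its own variable and $\epsilon_{ij}$-Lipschitz in variable $j\ne i$. Then \eqref{H} holds with $q$ equal to the spectral norm of $(\epsilon_{ij})$, where $\epsilon_{ii}=0$.

\begin{defn}
A \emph{split system with gain} $q$ consists of two monotone systems with gain $q$, on $H$ and $H'$, and a linear operator $\bA:H\to H'$, normalized by $\|\bA\|\le1$. For SSpVIP, $\bA(x,y)=(Ax,By)$. Let $R,R'$ be the two best-response maps. The \emph{residual} of $z$ is $\|z-R(z)\|$ for a single system and
\[
\max\{\|z-R(z)\|,\ \|\bA z-R'(\bA z)\|\}
\]
for a split system. It vanishes exactly at the solutions.

A \emph{decomposition method} knows the spaces, $q$, $\bA$ and a starting point. It calls $R$ or $R'$ at arbitrary, adaptively chosen points, and then outputs a point. We write $D$ for the distance from the starting point to the solution set. Let $N_1(q,\varepsilon)$ be the least number of calls with which a deterministic method attains residual at most $\varepsilon D$ on every solvable monotone system with gain $q$, in every Hilbert space. Define $N_2(q,\varepsilon)$ in the same way for solvable split systems.
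\end{defn}

Our algorithm for $q>1$ combines a few damped best-response steps with an outer iteration that remembers its whole past.

\begin{alg}
Choose $b_0\in H$, $\gamma\in(0,1)$, $\tau\in(0,\frac12]$ and an integer $k\ge1$. Put $\rho=\sqrt{1-\tau}$ and $N=\lceil\tau^{-1}\log\tau^{-1}\rceil$, and define $c_j$ by $(1-\zeta)^{-\gamma}=\sum_{j\ge0}c_j\zeta^j$. For $n=0,\dots,N$ compute
\begin{equation}\label{inner}
z^0=b_n,\qquad z^{i+1}=(1-q^{-2})b_n+q^{-2}R(z^i)\quad(0\le i<k),\qquad v_n=b_n-z^k,
\end{equation}
and, if $n<N$,
\begin{equation}\label{outer}
b_{n+1}=b_0-\frac12\sum_{j=0}^nc_j\rho^{2j+1}v_{n-j}.
\end{equation}
Return a point $b_n$ that minimizes $\|v_n\|^2+\tau^{2\gamma}\|b_n-b_0\|^2$.
\end{alg}

For unconstrained games the inner loop can be dropped.

\begin{alg}
Given $\chi>1$ and $\lambda>0$, run Algorithm 1 with \eqref{inner} replaced by
\[
v_n=\frac{2\lambda\chi}{\chi+1}\big(b_n-R(b_n)\big).
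\]
\end{alg}

\section{Results}

\begin{thm}\label{main}
Fix $q>0$. As $\varepsilon\to0$, with constants depending only on $q$:
\begin{enumerate}
\item[(a)] If $q<1$, then $N_1$ and $N_2$ are $\Theta(\log(1/\varepsilon))$.
\item[(b)] If $q=1$, then $N_1=\Theta(\varepsilon^{-1})$ and $N_2=\Theta(\varepsilon^{-2})$.
\item[(c)] If $q>1$ and $p=p(q)$, then
\[
c\,\varepsilon^{-p}\le N_1\le C\,\varepsilon^{-p}\log^{p+2}(1/\varepsilon),\qquad N_2=\infty .
\]
\end{enumerate}
All the lower bounds hold already for single-valued Lipschitz systems \eqref{svip} with $C_s=H_s$, $\alpha_1=\alpha_2=1$, $\epsilon_1=\epsilon_2=q$ and $A=B=I$.
\end{thm}

The proof is completed after Theorem \ref{split}.

\subsection*{Convergence at every gain}

\begin{lem}\label{res}
Let $\cF$ be a monotone system with gain $q>1$. Put $\lambda=1/(q^2-1)$ and $Y=I-(I+\lambda\cM)^{-1}$. For $b\in H$, let $v$ be computed from $b$ by \eqref{inner}. Then
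\[
\|v-Y(b)\|\le\big(\sqrt{1-q^{-2}}+2q^{-k}\big)\|Y(b)\|,\qquad \|b-R(b)\|\le4q^2\|Y(b)\|.
\]
\end{lem}

\begin{proof}
The map iterated in \eqref{inner} is a $q^{-1}$-contraction. Let $z$ be its fixed point and $r=R(z)$, so that $r=q^2z-(q^2-1)b$. Put $\bar z=b-Y(b)$ and $w=(q^2-1)Y(b)$. Then $w\in\cF(\bar z,\bar z)$ and $0\in\cF(r,z)$, so \eqref{H} gives
\[
\|\bar z-r-w\|^2\le\|w\|^2+q^2\|\bar z-z\|^2 .
\]
But $\bar z-r-w=q^2(\bar z-z)$. Hence $\|\bar z-z\|^2\le(1-q^{-2})\|Y(b)\|^2$.

In particular $\|b-z\|\le2\|Y(b)\|$, and so $\|z^k-z\|\le2q^{-k}\|Y(b)\|$. Since $v-Y(b)=\bar z-z^k$, the first claim follows. For the second, $\|b-R(b)\|=q^2\|z^1-z^0\|\le2q^2\|b-z\|$.
\end{proof}

\begin{lem}\label{mem}
Let $Y:H\to H$ be firmly nonexpansive, with $Y(z^*)=0$ and $D=\|b_0-z^*\|$. Suppose that \eqref{outer} holds and that $\|v_n-Y(b_n)\|\le\delta\|Y(b_n)\|$ for $0\le n\le N$. If $\eta:=\cos(\pi\gamma/2)-\delta>0$, then
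\[
\min_{0\le n\le N}\big(\|v_n\|^2+\tau^{2\gamma}\|b_n-b_0\|^2\big)\le(10\,\tau^\gamma D/\eta)^2 .
\]
\end{lem}

\begin{proof}
Put $u_n=\frac12\sum_{j=0}^{n-1}c_j\rho^{2j+1}v_{n-1-j}$, so that $b_n=b_0-u_n$ for $0\le n\le N$. For the analysis, continue the sequences by
\[
b_n=z^*+\rho^{2(n-N)}(b_0-z^*)-u_n,\qquad v_n=Y(b_n)\qquad(n>N),
\]
and by $b_n=z^*$, $u_n=v_n=0$ for $n<0$. Let $y_n=Y(b_n)$ and $h_n=b_n-z^*-y_n$. Firm nonexpansiveness gives
\begin{equation}\label{fne}
\langle y_i-y_j,h_i-h_j\rangle\ge0\qquad(i,j\in\mathbb Z).
\end{equation}

A tilde denotes multiplication of the $n$th term by $\rho^{-n}$. We identify convolutions on $\ell^2(\mathbb Z;H)$ with their symbols on $|\zeta|=1$; the shift $(Sx)_n=x_{n-1}$ has symbol $\zeta$. Put
\[
\Gamma=\tfrac12\zeta(1-\rho\zeta)^{-\gamma},\qquad \Lambda=|1-\rho\zeta|^\gamma .
\]
Then $\tilde u=\Gamma\tilde v$, and
\begin{equation}\label{loop}
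\tilde h=d-(1+\Gamma)\tilde y-\Gamma e .
\end{equation}
Here $e=\tilde v-\tilde y$ has finite support, $d_n=\rho^{|n-N|-N}(b_0-z^*)$ for $n\ge0$, and $d_n=0$ for $n<0$.

We have $|\Lambda\Gamma|=\frac12$. Since $|\arg(1-\rho\zeta)|\le\pi/2$, also $2\re(\Lambda\Gamma)\ge\cos(\pi\gamma/2)-|1-\zeta|$. Moreover $|1-\zeta|\le2\min\{1,|1-\rho\zeta|\}\le2\Lambda$. Therefore
\begin{equation}\label{freq}
\re\big(\Lambda(1+\Gamma)\big)\ge\tfrac12\cos(\pi\gamma/2).
\end{equation}

\emph{Step 1: $\tilde y\in\ell^2$.} Let $\tilde y^m$ be $\tilde y$ truncated to $n\le m$. By \eqref{fne} with $j<0$, we have $\langle\tilde y_n,\tilde h_n\rangle\ge0$. The term $(\Gamma\tilde y)_n$ depends only on earlier terms, so summing over $n\le m$ gives
\[
\langle\tilde y^m,(1+\Gamma)\tilde y^m\rangle\le\|\tilde y^m\|\,\|d-\Gamma e\|.
\]
By \eqref{freq}, $\re(1+\Gamma)\ge\frac14\cos(\pi\gamma/2)$. So $\|\tilde y^m\|$ is bounded in $m$, and $\tilde y,\tilde v,\tilde u,\tilde h\in\ell^2$.

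\emph{Step 2: $\langle\Lambda\tilde y,\tilde h\rangle\ge0$.} Write $1-(1-s)^{\gamma/2}=\sum_{l\ge1}a_ls^l$, where $a_l>0$ and $\sum a_l=1$. Put $K=\rho(S+S^{-1})/(1+\rho^2)$ and $P=\sum a_lK^l$. Then $\Lambda=(1+\rho^2)^{\gamma/2}(I-P)$. The matrix of $P$ is symmetric and has nonnegative entries. It fixes the sequence $(\rho^{-n})$, because $K$ does. Hence
\[
\langle(I-P)\tilde y,\tilde h\rangle=\frac12\sum_{i,j}P_{ij}\rho^{-i-j}\langle y_i-y_j,h_i-h_j\rangle\ge0,
\]
where the series converges absolutely by Step 1.

Now insert \eqref{loop}, and use \eqref{freq} and $\|e\|\le\delta\|\tilde y\|$. We get $\frac\eta2\|\tilde y\|^2\le\|\tilde y\|\,\|\Lambda d\|$, and hence
\[
\|\tilde v\|\le2\|\tilde y\|\le4\|\Lambda d\|/\eta .
\]

\emph{Step 3.} The choice of $N$ gives $\rho^{2N}\le\tau$. The terms of $(I-\rho S)d$ have norm $D$ for $n=0$, norm $\tau\rho^{-n}D$ for $1\le n\le N$, and vanish otherwise. Thus
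\[
\|(I-\rho S)d\|^2\le2\tau\rho^{-2N}D^2,\qquad \|d\|^2\le2\tau^{-1}\rho^{-2N}D^2 .
\]
By Parseval's identity and H\"older's inequality, $\|\Lambda d\|^2\le2\tau^{2\gamma-1}\rho^{-2N}D^2$. Also $|\Gamma|\le\tau^{-\gamma}$, because $1-\rho\ge\tau/2$. Consequently
\[
\sum_{n=0}^N\rho^{-2n}\big(\|v_n\|^2+\tau^{2\gamma}\|u_n\|^2\big)\le2\|\tilde v\|^2\le64\,\eta^{-2}\tau^{2\gamma-1}\rho^{-2N}D^2 .
\]
Since $\sum_{n=0}^N\rho^{-2n}\ge\frac34\tau^{-1}\rho^{-2N}$, the lemma follows.
\end{proof}

\begin{thm}\label{upper}
Let $\cF$ be a solvable monotone system with gain $q>1$, and let $p=p(q)$.
\begin{enumerate}
\item[(a)] For $\varepsilon\le\frac13$ and suitable parameters, Algorithm 1 attains residual at most $\varepsilon D$ with $O(\varepsilon^{-p}\log^{p+2}(1/\varepsilon))$ calls.
\item[(b)] If $\cM$ is strongly monotone with a known modulus $\mu\le1$, then restarting Algorithm 1 halves the distance to the solution every $O(\mu^{-p}\log^{p+2}(3/\mu))$ calls.
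\item[(c)] There is a deterministic method, depending only on $q$ and using finitely many best responses per iterate, whose iterates converge strongly to a solution.
\end{enumerate}
\end{thm}

\begin{proof}
The map $Y$ of Lemma \ref{res} is firmly nonexpansive, and its zeros form the solution set $Z$. Note that $\sqrt{1-q^{-2}}=\cos(\pi/(2p))$. Constants below depend only on $q$.

(a) Put $t=\log(1/\varepsilon)\ge1$ and $1/\gamma=p+1/t$. Then $\cos(\pi\gamma/2)-\cos(\pi/(2p))\ge2c/t$ for some $c>0$. Take $k=O(1+\log t)$ with $2q^{-k}\le c/t$. By Lemma \ref{res}, Lemma \ref{mem} applies with $\eta\ge c/t$ and $\delta\le\cos(\pi/(2p+2))$. The output $b=b_n$ therefore satisfies
\begin{equation}\label{out}
\|b-R(b)\|\le4q^2\|Y(b)\|\le\frac{4q^2\|v_n\|}{1-\delta}\le Ct\,\tau^\gamma D
\end{equation}
for some $C\ge1$. Take $\tau=(\varepsilon/(Ct))^{1/\gamma}$. Then $1/\tau=O((t/\varepsilon)^p)$, and the number of calls is $k(N+1)=O(\varepsilon^{-p}t^{p+2})$.

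(b) The resolvent is $(1+\lambda\mu)^{-1}$-Lipschitz, so $\|Y(b)\|\ge\mu q^{-2}\|b-z^*\|$. Apply \eqref{out} with $\varepsilon=\mu/3$.

(c) Fix $\gamma$ and $k$ with $\eta>0$. Let $W_j(a)$ be the output of Algorithm 1 started at $a$ with $\tau=2^{-j}$. Put
\[
\varphi_n(a)=\max_{1\le j\le n}\|W_j(a)-a\|,\qquad \varphi_\infty=\sup_n\varphi_n .
\]
By Lemma \ref{mem}, $\varphi_\infty(a)\le10\operatorname{dist}(a,Z)/\eta$ and $Y(W_j(a))\to0$. By demiclosedness, the weak cluster points of $(W_j(a))_j$ lie in $Z$. Hence $\operatorname{dist}(a,Z)\le\varphi_\infty(a)$. By Mazur's lemma, $\varphi_\infty$ takes arbitrarily small values on the rational convex combinations of the $W_j(a)$. Enumerate the coefficient lists of such combinations once and for all.

For $n\in\mathbb N\cup\{\infty\}$, let $a_0^n$ be the starting point. Let $a_{i+1}^n$ be the first rational convex combination of the $W_j(a_i^n)$ at which $\varphi_n\le2^{-i-1}$. It exists, and for finite $n$ it is found with finitely many calls. For $i\ge1$,
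\[
\|a_{i+1}^\infty-a_i^\infty\|\le2^{-i},\qquad\operatorname{dist}(a_i^\infty,Z)\le2^{-i}.
\]
So $a_i^\infty$ converges to some $z^*\in Z$. Each of the finitely many candidates rejected by $\varphi_\infty$ at a given stage is also rejected by $\varphi_n$ for large $n$. By induction on $i$, we get $a_i^n=a_i^\infty$ for all large $n$.

Define the $n$th iterate as $z_n=a_m^n$, where $m\le n$ is the largest index such that $\|a_{i+1}^n-a_i^n\|\le2^{-i}$ for all $1\le i<m$. For fixed $i\ge1$ and large $n$, we have $m\ge i$ and $\|z_n-a_i^\infty\|\le2^{1-i}$. Thus $z_n\to z^*$.
\end{proof}

\subsection*{Optimality of the exponent}

In all lower bounds the starting point is $0$. Let $(e_j)$ be the standard basis of $\ell^2(\mathbb Z)$, and let $X_n$ be the closed span of $\{e_j:j\le n\}$. Let $X$ be an infinite-dimensional Hilbert space. For a linear isometry $U:\ell^2(\mathbb Z)\to X$ and a map $r$ on $\ell^2(\mathbb Z)$, put $r_U=UrU^*$. We fix $U$ on $X_0$ in advance, so that $UX_0$ has infinite codimension.

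\begin{lem}\label{resist}
Suppose $r(X_n)\subset X_{n+1}$ for all $n\ge0$. For every deterministic method making $N$ calls to $(x,y)\mapsto(r_U(y),r_U(x))$, there is a $U$ for which the output $(x,y)$ satisfies $U^*x,U^*y\in X_N$.
\end{lem}

\begin{proof}
Count the output as query $N+1$. When the $n$th query $(x_n,y_n)$ is made, choose the unit vector $Ue_n$ orthogonal to $UX_{n-1}$ and to all $x_i,y_i$ with $i\le n$. Choose the remaining $Ue_j$ orthogonal to all queries. Then $U^*x_n$ and $U^*y_n$ lie in $X_{n-1}$, and their images under $r$ lie in $X_n$. So the $n$th answer depends only on the choices already made, and the construction is consistent.
\end{proof}

\begin{thm}\label{lower}
Let $q\ge1$, $p=p(q)$ and $0<\mu\le1$. For every deterministic method making $N$ calls, there is an affine, $\mu$-strongly monotone system \eqref{svip} on $X\times X$, with $\alpha_i=1$ and $\epsilon_i=q$, on which the output $z$ satisfies
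\[
\|z-z^*\|\ge e^{-4N\mu^p}D,\qquad \|z-R(z)\|\ge\frac{\mu}{2q}\,e^{-4N\mu^p}D .
\]
\end{thm}

\begin{proof}
Identify $e_j$ with the function $\zeta^j$ on the unit circle. For $|\zeta|\ge1$ put
\[
s(\zeta)=\Big(\frac{\zeta-1}{\zeta+1}\Big)^{1/p},\qquad T(\zeta)=\frac1{(1+\mu)(1-s(\zeta))},
\]
using the principal branch. The function $T$ is holomorphic for $|\zeta|>1$ and has a simple pole at infinity. It is continuous up to the circle, with $T(-1)=0$, and its Fourier coefficients are real. Hence multiplication by $T$ maps $X_n$ into $X_{n+1}$.

Define $\theta\in(0,1)$ by $(1-\theta)/(1+\theta)=(\mu/(1+\mu))^p$. This number is at most $\min\{\mu^p,\frac12\}$, so $\theta\ge e^{-4\mu^p}$. Also $T(1/\theta)=1$. Let
\[
x^*=\sum_{j\ge1}\theta^je_j=\frac{\theta\zeta}{1-\theta\zeta},\qquad r(y)=x^*+T(y-x^*).
\]
The function $(1-T)x^*$ is holomorphic for $|\zeta|>1$ and is $O(|\zeta|)$ at infinity, so it lies in $X_1$. Thus $r(X_n)\subset X_{n+1}$ for $n\ge0$. Lemma \ref{resist} gives a $U$ for which the output satisfies
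\begin{equation}\label{far}
\|z-z^*\|\ge\theta^N\|z^*\|,\qquad z^*=(Ux^*,Ux^*).
\end{equation}

It remains to realize $r_U$ as a best response. Put $\phi=\pi/(2p)$, so that $\sin\phi=1/q$. Let $E=1\pm i\cot\phi$ on the upper and lower half circle, respectively. There $\arg s=\pm\phi$, so $Es$ is purely imaginary. It follows that
\begin{equation}\label{E}
\re E=1,\qquad |E|\le q,\qquad \re(E\overline T)=(1+\mu)|T|^2 .
\end{equation}
We transport these multiplication operators to the range of $U$. On its orthogonal complement we set $T=0$ and $E=1$, and \eqref{E} remains true.

Let $M=E/T$ where $(1+\mu)|T|>1$, and $M=1+\mu$ elsewhere. In both cases
\[
\re M=1+\mu,\qquad|M|\le2q,\qquad|MT|\le q,\qquad|\re(MT)|\le1 .
\]
Put $F(x,y)=M(x-r_U(y))$ and $G(x,y)=M(y-r_U(x))$. Both best responses equal $r_U$, and we may take $\alpha_i=1$, $\epsilon_i=q$. In the coordinates $x\pm y$, the linear part of $(F,G)$ is diagonal with symbols $M\mp MT$. Their real parts are at least $\mu$, so $(F,G)$ is $\mu$-strongly monotone. Finally,
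\[
\mu\|z-z^*\|\le\|(F,G)(z)\|\le2q\|z-R(z)\|.\qedhere
\]
\end{proof}

In particular, Theorem \ref{upper}(b) is optimal up to its logarithmic factor.

\subsection*{Split systems}

\begin{thm}\label{split}
\textup{(a)} $N_2(1,\varepsilon)=\Theta(\varepsilon^{-2})$.

\textup{(b)} Let $q>1$, and choose $c\in(0,1]$ with $\sqrt{1+c^2}\le q(1-c/2)$. Let $d\ge3$. For every randomized method making at most $N$ calls, there is a uniquely solvable monotone Lipschitz SSpVIP with gain $q$, $H_s=C_s=\mathbb R^d$ and $A=B=I$, on which the output has residual below $cD/4$ with probability at most
\[
(2N+4)\,e^{-c^2(d-1)/18}.
\]
\end{thm}

\begin{proof}
(a) Let $v=z-R(z)$ and $v'=\bA z-R'(\bA z)$, and let $z^*$ be a solution. Since $R$ and $R'$ are nonexpansive, $2\langle v+\bA^*v',z-z^*\rangle\ge\|v\|^2+\|v'\|^2$. So the step $z\mapsto z-\frac14(v+\bA^*v')$ lowers $\|z-z^*\|^2$ by at least $\frac18(\|v\|^2+\|v'\|^2)$. One of the first $N$ iterates therefore has residual at most $D\sqrt{8/N}$.

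For the lower bound, let $r(y)=y_{N+1}e_0+\sum_{j=0}^Ny_je_{j+1}$, and let $\Pi$ be the projection of $X$ onto the hyperplane $\{\langle\cdot,Ue_0\rangle=1\}$. Put
\[
(F,G)=(x-r_U(y),\,y-r_U(x)),\qquad(f,g)=(x-\Pi y,\,y-\Pi x).
\]
Each is the identity minus a nonexpansive map, so each is monotone, and both have gain $1$. The point $x=y=U(e_0+\dots+e_{N+1})$ solves both, so $D\le\sqrt{2N+4}$. The second system is fixed in advance. By Lemma \ref{resist}, we can choose $U$ so that the output has $\langle y,Ue_{N+1}\rangle=0$. The components of $x-r_U(y)$ and $x-\Pi y$ along $Ue_0$ then differ by $1$, and the residual is at least $\frac12$.

(b) For a unit vector $u$, write $x^\perp=x-\langle x,u\rangle u$, and put
\[
\sigma_u(x)=\langle x,u\rangle-c\|x^\perp\|,\qquad F_u(x,y)=x^\perp+\big(\sigma_u(x)-\sigma_u(y)_+\big)u,
\]
where $t_+=\max\{t,0\}$. The map $F_u$ is Lipschitz and $(1-c/2)$-strongly monotone in $x$, and it is $\sqrt{1+c^2}$-Lipschitz in $y$. Its best response is $y\mapsto\sigma_u(y)_+u$.

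We check that $(F_u(x,y),F_u(y,x))$ is monotone. Put $a_1=\sigma_u(x)-\sigma_u(y)_+$ and $a_2=\sigma_u(y)-\sigma_u(x)_+$, and let $\Delta$ denote increments between two points. The map $(s,t)\mapsto(t_+,s_+)$ is nonexpansive on $\mathbb R^2$, so
\[
\Delta a_1\,\Delta\sigma_u(x)+\Delta a_2\,\Delta\sigma_u(y)\ge\tfrac12\big((\Delta a_1)^2+(\Delta a_2)^2\big).
\]
Since $\langle x,u\rangle=\sigma_u(x)+c\|x^\perp\|$, the monotonicity pairing is at least
\[
\tfrac12(\Delta a_1)^2-c|\Delta a_1|\,\|\Delta x^\perp\|+\|\Delta x^\perp\|^2
\]
plus the same expression in $a_2$ and $y$. Both are nonnegative.

Fix a unit vector $e$, and let $\xi$ be uniform on the unit sphere of $e^\perp$. Put $L=4/c$ and $u_\pm=(L\xi\mp e)/\sqrt{L^2+1}$. Define
\[
F(x,y)=\frac{F_{u_+}(x-e,y-e)}{1-c/2},\qquad f(x,y)=\frac{F_{u_-}(x+e,y+e)}{1-c/2},
\]
and $G(x,y)=F(y,x)$, $g(x,y)=f(y,x)$. Both systems are monotone, with $\alpha_i=1$ and $\epsilon_i=q$. Their solution sets are $\{x=y\in\pm e+[0,\infty)u_\pm\}$. These meet only at $x=y=L\xi$, so $D=\sqrt2L$.

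If $\sigma_{u_\pm}(w)>0$, then $\langle w,u_\pm\rangle>c\|w\|/\sqrt2$, and hence
\[
\langle w,\xi\rangle>(c/\sqrt2-1/L)\|w\|\ge c\|w\|/3 .
\]
A cap $\{\langle\cdot,a\rangle\ge t\}$, with $\|a\|=1$ and $t\ge0$, of the unit sphere in $\mathbb R^n$ has normalized measure at most $e^{-nt^2/2}$ \cite[Lemma 2.2]{Ba}. So for fixed $w$ the event $\sigma_{u_\pm}(w)>0$ has probability at most $e^{-c^2(d-1)/18}$.

Fix the random seed of the method, and run it against the constant answers $R\equiv(e,e)$ and $R'\equiv(-e,-e)$. Its queries and output then do not depend on $\xi$. Outside at most $2N+4$ events of the above type, these constants are the true answers at all queries and at the output. In that case the true run is the same, and the residual is at least $\frac12\|(2e,2e)\|=\sqrt2=cD/4$. Average over the seed and then fix $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $q\ge1$, Theorem \ref{lower} with $\mu=N^{-1/p}$ gives $N_1\ge c\,\varepsilon^{-p}$. For $q>1$ the upper bound is Theorem \ref{upper}(a). For $q=1$ the map $R$ is nonexpansive, and Halpern's iteration has residual at most $2D/(N+1)$ after $N$ steps \cite{L}. Theorem \ref{split}, with $d\to\infty$ in its part (b), gives the claims on $N_2$ for $q\ge1$.

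For $q<1$, the iterates of $R$ converge at rate $q$ to the only solution of the first system. This gives both upper bounds. For the lower bounds, use $T(\zeta)=q\zeta$, $\theta=q$ and $M=1$ in the proof of Theorem \ref{lower}, and let the second system be a copy of the first. The residual is then at least $(1-q)q^ND$.
\end{proof}

\subsection*{Games}

Call \eqref{svip} a \emph{$(\chi,L)$-game} if $C_i=H_i$, the maps $F(\cdot,y)$ and $G(x,\cdot)$ are $\chi$-Lipschitz gradients of $1$-strongly convex functions, and $\Phi=(F,G)$ is monotone and $L$-Lipschitz. Here we use the ordinary product norm, and methods know $\chi$ and $L$.

\begin{thm}\label{games}
Let $\chi>1$ and $p_\chi=\pi/(4\arctan\chi^{-1/2})$.
\begin{enumerate}
\item[(a)] For every $p>p_\chi$ and every $L$, Algorithm 2 with suitable parameters attains residual at most $\varepsilon D$ on all solvable $(\chi,L)$-games with $O(\varepsilon^{-p})$ calls.
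\item[(b)] For every $p<p_\chi$, each deterministic method that attains this residual on all solvable $(\chi,2\chi)$-games on $X\times X$ needs $\Omega(\varepsilon^{-p})$ calls.
\end{enumerate}
The constants depend only on $p$, $\chi$ and $L$.
\end{thm}

\begin{proof}
Put $\delta_\chi=(\chi-1)/(\chi+1)$, so that $\delta_\chi=\cos(\pi/(2p_\chi))$.

(a) Let $v=b-R(b)$. The standard inequality for smooth strongly convex functions, applied in each block, gives $(\chi+1)\langle\Phi(b),v\rangle\ge\chi\|v\|^2+\|\Phi(b)\|^2$. Equivalently,
\[
\Big\|\frac{2\chi}{\chi+1}v-\Phi(b)\Big\|\le\delta_\chi\|\Phi(b)\|.
\]
For $Y=I-(I+\lambda\Phi)^{-1}$ we have $\|\lambda\Phi(b)-Y(b)\|\le\lambda L\|Y(b)\|$. So Algorithm 2 satisfies the error condition of Lemma \ref{mem} with $\delta=\delta_\chi+2\lambda L$. Choose $\gamma\in(1/p,1/p_\chi)$, then $\lambda$ so small that $\eta>0$, and then $\tau$ of order $\varepsilon^{1/\gamma}$.

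(b) We may assume $p>1$. Put $\phi=\pi/(2p)$ and $q=1/\sin\phi$. Take $T$, $E$ and $r_U$ from the proof of Theorem \ref{lower}, with $\mu=N^{-1/p}$. We shall construct a $(\chi,2\chi)$-game that is $c\mu$-strongly monotone and whose best responses both equal $(1-a)I+ar_U$. Here $a,c>0$ depend only on $p$ and $\chi$. Its calls can be simulated by calls to $r_U$, so \eqref{far} holds for a suitable $U$. Then
\[
\|z-R(z)\|\ge\|\Phi(z)\|/\chi\ge c\,e^{-4}N^{-1/p}D/\chi,
\]
which proves (b). In the construction we translate $z^*$ to $0$.

\emph{Step 1: an interpolating function.} Let $m=(\chi+1)/2$ and $W=m(q^{-2}E-1)$. By \eqref{E}, $W$ is a real constant plus a skew operator $J$, and
\[
\|J\|\le\|W\|\le\kappa_0:=m\cos\phi<(\chi-1)/2 .
\]
Fix $\kappa\in(\kappa_0,(\chi-1)/2)$. For $t\ge1$, give $X\times X$ the norm $\|(u,v)\|_t^2=\|u\|^2+t^2\|v\|^2$. On the two subspaces $u=\pm v$, prescribe
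\begin{equation}\label{jet}
\psi(\pm v,v)=\tfrac12\langle Wv,v\rangle,\qquad\nabla_u\psi(\pm v,v)=\pm Wv,\qquad\nabla_v\psi(\pm v,v)=-Jv .
\end{equation}
The theorem of Wells and Le Gruyer \cite{W,LG} states that values and derivatives prescribed on a subset of a Hilbert space extend to a function with $\kappa$-Lipschitz derivative if, for all points $P,P'$ of the subset,
\[
\big|\psi(P)-\psi(P')-\tfrac12\big(\psi'(P)+\psi'(P')\big)(P-P')\big|\le\frac\kappa4\|P-P'\|^2-\frac1{4\kappa}\|\psi'(P)-\psi'(P')\|_*^2 .
\]
For two points of the same subspace, the left side is $0$ and the right side is nonnegative. For $P=(v,v)$ and $P'=(-v',v')$, put $v_\pm=v\pm v'$. The left side is $|\langle Jv_+,v_-\rangle|$, and the right side is at least
\[
\frac{\kappa^2-\kappa_0^2}{4\kappa}\|v_+\|^2+\frac\kappa4(t^2-1)\|v_-\|^2 .
\]
So the condition holds for some $t$ depending only on $\kappa$ and $\kappa_0$. We obtain $\psi$ on $X\times X$ satisfying \eqref{jet}, with $\frac\kappa2\|\cdot\|_t^2\pm\psi$ convex.

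\emph{Step 2: the game.} By \eqref{E}, $|T|\le q$. For small $a>0$ put $V=a(1-T)/(2-a(1-T))$, so that $|V|=O(a)$. There are a unique real symbol $Q$ and a unique imaginary symbol $K$ with
\begin{equation}\label{QK}
Q+K(1+V)=(m+W)V+J|V|^2 .
\end{equation}
They define a symmetric and a skew operator on $X$. Taking imaginary and then real parts gives $|K|=O(|V|)$ and
\[
Q=\tfrac12amq^{-2}\re\big(E(1-T)\big)+O(a^2|1-T|^2).
\]
By \eqref{E} and the inequality $|T|^2+|1-T|^2\ge\frac12$,
\[
\re\big(E(1-T)\big)=|1-T|^2+\mu|T|^2\ge\tfrac12|1-T|^2+\tfrac14\mu .
\]
Hence, for small $a$ independent of $\mu$, we have $Q-\kappa t^2|V|^2\ge c\mu$ with $c=amq^{-2}/8\le1$.

With $u=y-x$ and $w=x+y$, define
\[
\Psi(x,y)=\frac m2\|u\|^2+\psi(u,Vw)+\frac12\langle Qw,w\rangle,\qquad F=\nabla_x\Psi+2Ky,\qquad G=\nabla_y\Psi+2Kx .
\]
This is the game with costs $\Psi\pm2\langle x,Ky\rangle$. For some constant $C$, both
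\[
\Psi-\frac{m-\kappa}2\|u\|^2-\frac{c\mu}2\|w\|^2\qquad\text{and}\qquad\frac{m+\kappa}2\|u\|^2+Ca\|w\|^2-\Psi
\]
are convex. Also $1<m-\kappa<m+\kappa<\chi$, and the map $(x,y)\mapsto(Ky,Kx)$ is skew with norm $O(a)$. So for small $a$ we have a $c\mu$-strongly monotone $(\chi,2\chi)$-game.

Finally, $x=(1-a+aT)y$ is equivalent to $u=Vw$. In that case $2y=(1+V)w$, and \eqref{jet} and \eqref{QK} give
\[
F=\big(-(m+W)V-J|V|^2+Q+K(1+V)\big)w=0 .
\]
In the same way $G=0$ when $u=-Vw$. So the best responses are as claimed.
\end{proof}

We end by returning to the situation of \cite{K}, in which the first system determines the solution.

\begin{cor}
Let $F,G$ be as in special case I or II, with arbitrary $\alpha_i,\epsilon_i>0$. Suppose that \eqref{svip} has exactly one solution and that the SSpVIP is solvable. Then the method of Theorem \ref{upper}(c) converges strongly to the solution of the SSpVIP, whatever $f,g,A,B$ are. If $(F,G)$ is strongly monotone, restarted Algorithm 1 converges to it linearly.
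\end{cor}

\begin{proof}
A system with gain $q$ also has every larger gain, so we may assume $q>1$. The solution of the SSpVIP must be the unique solution of \eqref{svip}. Apply Theorem \ref{upper}.
\end{proof}

\begin{rem}
Theorem \ref{upper}(c) is an existence statement and gives no rate. We have not determined whether the logarithmic factors in Theorem \ref{main}(c) are necessary, whether randomization can lower $p(q)$, or whether $p_\chi$ remains the exponent for games with constraints.
\end{rem}

\begin{thebibliography}{99}
\bibitem{Ba} K. Ball, An elementary introduction to modern convex geometry, in \emph{Flavors of Geometry}, Cambridge Univ. Press, 1997, 1--58.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, Algorithms for the split variational inequality problem, \emph{Numer. Algorithms} 59 (2012), 301--323.
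\bibitem{CS} Y. Censor and A. Segal, The split common fixed point problem for directed operators, \emph{J. Convex Anal.} 16 (2009), 587--600.
\bibitem{BRD} \emph{Continuous best-response dynamics in concave games}, arXiv:2612.39751.
\bibitem{CBR} \emph{Correcting best responses: Decision-dependent proximal point methods for monotone games}, arXiv:2612.21003.
\bibitem{D} S. Dafermos, An iterative scheme for variational inequalities, \emph{Math. Programming} 26 (1983), 40--47.
\bibitem{ENV} M. Eiermann, W. Niethammer and R. S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, \emph{Numer. Math.} 47 (1985), 505--533.
\bibitem{HS} J. Hofbauer and S. Sorin, Best response dynamics for continuous zero-sum games, \emph{Discrete Contin. Dyn. Syst. Ser. B} 6 (2006), 215--224.
\bibitem{K} K. R. Kazmi, System of split variational inequality problems, arXiv preprint, August 2014.
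\bibitem{LG} E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, \emph{Geom. Funct. Anal.} 19 (2009), 1101--1118.
\bibitem{L} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021), 405--418.
\bibitem{LRS} R. Luo, A. Rodomanov and S. U. Stich, Efficient gradient methods for distributed saddle problems, arXiv:2605.18604.
\bibitem{M} D. Matignon, Stability results for fractional differential equations with applications to control processing, \emph{Computational Engineering in Systems Applications} 2 (1996), 963--968.
\bibitem{N} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{P} J.-S. Pang, Asymmetric variational inequality problems over product sets: applications and iterative methods, \emph{Math. Programming} 31 (1985), 206--219.
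\bibitem{PO} F. Parise and A. Ozdaglar, A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis, arXiv:1712.08277.
\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{Proc. ICML}, 2022.
\bibitem{SFPP} G. Scutari, F. Facchinei, J.-S. Pang and D. P. Palomar, Real and complex monotone communication games, \emph{IEEE Trans. Inform. Theory} 60 (2014), 4197--4231.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, \emph{J. Convex Anal.} 6 (1999), 59--70.
\bibitem{V} A. Vasin et al., On solving minimization and min-max problems by first-order methods with relative error in gradients, arXiv:2503.06628.
\bibitem{W} J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, \emph{J. Differential Geom.} 8 (1973), 135--152.
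\bibitem{ZF} G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.
\bibitem{ZBLG} G. Zhang, X. Bao, L. Lessard and R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, arXiv:2009.11359.
\end{thebibliography}

\end{document}
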